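\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\varepsilon}
\newcommand{\verk}{\stackrel{{\cal D}}{\longrightarrow}}
\newcommand{\proof}{\noindent{\sc Proof.} }
\newcommand{\qed}{\hspace*{2mm}\rule{2.5mm}{2.5mm}\medskip}

\title{The price of artificial samples in goodness-of-fit testing and estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a family of distributions with $s$ parameters, on the sphere or in Euclidean space, is available only through a simulator. We show that $n$ real and $N$ artificial observations are asymptotically worth exactly $\nu=nN/(n+N)$ observations with a known likelihood. Here $N$ counts every draw, including those spent on fitting and calibration. A single procedure yields an efficient estimator and an asymptotically exact, consistent goodness-of-fit test in every identifiable family that is differentiable in quadratic mean with nonsingular information. No adaptive use of the simulator does better. For $N$ of order $n$, the number of rounds of simulation required is $\log\log n/\log(1+2/s)$, up to an additive term that diverges arbitrarily slowly. For sufficiently smooth families two rounds suffice.
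\end{abstract}

\section{Introduction}

Let ${\cal X}$ be a Borel subset of $\RR^d$, the leading case being the unit sphere ${\cal S}^{d-1}$, and let $X_1,\ldots,X_n$ be i.i.d.\ with law $Q$ on ${\cal X}$. We consider the composite hypothesis
\[
H_0:\ Q=P_\vt \quad\text{for some } \vt\in\Theta\subset\RR^s ,
\]
and the estimation of $\vt$ when $H_0$ holds. Fix a probability measure $\mu$ on $\RR^d$ with a positive symmetric density, put $\HH=L^2(\mu)$, and let $\Phi(x)\in\HH$ be the function $t\mapsto\cos(t^\top x)+\sin(t^\top x)$. We write $Pg=\int g\,{\rm d}P$. Then $\|\Phi(x)\|=1$, and
\[
\|(P-Q)\Phi\|^2=\int|\varphi_P(t)-\varphi_Q(t)|^2\,\mu({\rm d}t)
\]
is the weighted $L^2$-distance between characteristic functions. A finite signed measure $\sigma$ with $\sigma\Phi=0$ vanishes.

Since $\varphi_{P_\vt}$ is seldom known, Ebner, Henze and Meintanis \cite{EHM} apply this distance to the data and an artificial sample of size $m$ from the fitted law; see \cite{Fr,CJMZ} for earlier uses of this device. The attraction of their method is that it asks for little more than the ability to sample from the family. It does need an estimator, for which they use maximum likelihood. With $B$ bootstrap replications it also consumes $m+B(n+m)$ artificial observations, which is 125\,200 for $n=50$ in their study. They find that power increases with $m$, and they suggest that the artificial sample explains a loss of power relative to competing tests.

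This raises a basic question. If sampling is \emph{all} that one can do with the family, how much must be lost?

To make the question precise, let a \emph{call} consist of submitting a value $\vt\in\Theta$ and receiving one fresh draw from $P_\vt$. A \emph{procedure} knows ${\cal X}$, $\Theta$ and the data, and it may make $N$ calls. It has no other access to the family. It works in $r$ \emph{rounds} if the calls come in $r$ batches, each chosen on the basis of the data, the earlier batches and independent randomization. Throughout, $N=N_n\to\infty$, and
\begin{equation}\label{nu}
\nu=\frac{nN}{n+N},\qquad \lambda_n=\frac{\log\log\nu}{\log(1+2/s)} .
\end{equation}
Our answer has three parts.

First, one explicit procedure works at every regular point of every family (Theorem~\ref{main} and Corollary~\ref{local}). Its estimator behaves like an efficient estimator from $\nu$ observations. Its test has the local power of the ideal test that has $\nu$ observations and knows the likelihood, the characteristic function and the critical value. No smoothness of the densities in $x$ is assumed, and no moments, summary statistics or initial estimator are supplied.

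Second, no procedure does better, however it places its calls (Theorem~\ref{bound}). For a simple hypothesis, $\nu$ is the familiar effective size of a two-sample problem. Thus finding the parameter, learning the score and calibrating the test cost nothing more to first order, and adaptive querying gains nothing more.

Third, feedback is indispensable. The procedure can be run in $r_n$ rounds whenever $r_n-\lambda_n\to+\infty$. If $r_n-\lambda_n\to-\infty$ and $N=O(n)$, then every estimator loses the rate $\sqrt\nu$, and every valid test has trivial power against a local alternative, in some fixed regular family (Theorem~\ref{rounds}).

\medskip

The factor $1+n/m$ is classical in the method of simulated moments \cite{McF,PP}. There it multiplies the variance belonging to given moments, and the $m$ artificial observations are recomputed at every parameter value that the optimizer visits. Efficiency relative to the Fisher information has been obtained with growing auxiliary models, density estimators and classifiers \cite{GL,AM,NP,KMP}. These results impose smoothness or approximation conditions and concern the minimizer of a simulated criterion, without counting the calls needed to find it. Snijders \cite{Sn} solves given moment equations by stochastic approximation, and Khoo et al.\ \cite{KWLB} learn the score from local simulations. Our procedure uses both ideas, together with sample splitting as in adaptive estimation \cite{Bi} and averaging of iterates \cite{PJ}.

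On the testing side, Key et al.\ \cite{KGBF} justify the parametric bootstrap for composite kernel tests, and Zhao \cite{Zh} studies simulated critical values in the presence of nuisance parameters. Gerber and Polyanskiy \cite{GP} find the order of the trade-off between real and simulated observations when one must choose between two unknown laws. We know of no earlier efficiency bound in terms of the total number of adaptive calls, and of no procedure that attains it under quadratic mean differentiability alone. The recursion behind $\lambda_n$ and the use of nested perturbations are known from batched bandits and batched optimization \cite{PRCS,DRY}; see \cite{TBM} for two-stage root finding. The lower bounds of \cite{PRCS,DRY} are minimax bounds, whereas Theorem~\ref{rounds} holds for a family that does not change with $n$.

\medskip

Section~\ref{proc} describes the procedure, and Section~\ref{asy} derives its limit behavior. Section~\ref{opt} proves optimality. Sections~\ref{rds} and~\ref{smooth} treat the number of rounds for regular and for smooth families, respectively. Section~\ref{disc} concludes.

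\section{The procedure}\label{proc}

Let $\Theta$ be a bounded Borel set, which a smooth change of coordinates can always arrange. We write $|\cdot|$ for the maximum norm and $u_1,\ldots,u_s$ for the unit vectors of $\RR^s$. Fix nested partitions ${\cal A}_k$ of ${\cal X}$ into at most $k$ cells that together generate the Borel sets. Choose integers $\omega=\omega(n)\to\infty$ with $\omega\le\log\nu$, and put
\[
M=\lceil\nu/\omega\rceil,\quad \rho=\nu^{-1/4},\quad q=\frac{s}{s+2},\quad R=\lceil\lambda_n\rceil,\quad J=\lceil(s+1)\log_2\omega\rceil .
\]
Let $\overline Q$ be the empirical law of the first $M$ observations and $Q_n$ that of the remaining $n'=n-M$.

\medskip\noindent
\emph{Step 1: search.} For $0\le j\le R$ put
\[
\omega_j=2^{R-j}\omega,\qquad h_j=\omega_j^{s}\,\nu^{-(1-q^j)/2},\qquad \delta_j=\omega_jh_j .
\]
Start from any $\widetilde\vt_0\in\Theta$. In round $j\in\{1,\ldots,R\}$, make $\lceil h_j^{-2}\rceil$ calls at each point of $(\widetilde\vt_{j-1}+h_j\mathbb{Z}^s)\cap\Theta$ within distance $\delta_{j-1}$ of $\widetilde\vt_{j-1}$. Let $\widetilde\vt_j$ be a point whose artificial sample has an empirical law $P$ that minimizes $\|(P-\overline Q)\Phi\|$. Put $\vt_1=\widetilde\vt_R$.

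\medskip\noindent
\emph{Step 2: score.} Make $M$ calls at each of $\vt_1,\vt_1+\rho u_1,\ldots,\vt_1+\rho u_s$. Denote the empirical laws by $\widehat P_0,\ldots,\widehat P_s$, and put $\Delta_i=(\widehat P_i-\widehat P_0)/\rho$. Define $\widehat\ell:{\cal X}\to\RR^s$ by
\[
\widehat\ell_i(x)=\frac{\Delta_i(A)}{\widehat P_0(A)+\omega^{-2}},\qquad x\in A\in{\cal A}_\omega .
\]
Let $\widehat I$ be the matrix with columns $\Delta_i\widehat\ell$, let $\widehat D:\RR^s\to\HH$ be the linear map with $\widehat Du_i=\Delta_i\Phi$, and put
\[
\widehat\psi=\widehat I^{-1}\widehat\ell,\qquad \widehat\Psi=\Phi-\widehat D\widehat\psi .
\]

\noindent
\emph{Step 3: artificial sample.} Let $N_j=2^{j-1}N_1$ for $1\le j\le J$, with $N_1$ as large as the remaining budget permits, and let $w_j=N_j/(N_1+\cdots+N_J)$. For $j=1,\ldots,J$, make $N_j$ calls at $\vt_j$, denote their empirical law by $\widetilde P_j$, and put
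\[
\vt_{j+1}=\vt_j+(Q_n-\widetilde P_j)\widehat\psi .
\]
With the pooled empirical law $\widetilde P=\sum_jw_j\widetilde P_j$, the estimator and the test statistic are
\begin{equation}\label{stat}
\widehat\vt_n=\sum_{j=1}^Jw_j\vt_{j+1},\qquad T_n=\nu\,\big\|(Q_n-\widetilde P)\widehat\Psi\big\|^2 .
\end{equation}

\noindent
\emph{Step 4: calibration.} Let $\zeta_1,\zeta_2,\ldots$ be independent standard normal multipliers, and let $\widehat c_\alpha$ be the conditional $(1-\alpha)$-quantile of $\|W^*\|^2$, where $0<\alpha<1$ and
\[
W^*=\frac1{\sqrt{n'}}\sum_{i=M+1}^n\zeta_i\big(\widehat\Psi(X_i)-Q_n\widehat\Psi\big).
\]
Reject $H_0$ if $T_n>\widehat c_\alpha$ or $\|(Q_n-\widehat P_0)\Phi\|>\rho$. This step makes no calls.

\medskip

If an instruction cannot be carried out, for instance because a point lies outside $\Theta$ or $\widehat I$ is singular, the procedure stops, returns $\widetilde\vt_0$ and rejects.

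We now count calls and rounds. Below, $C$ denotes constants that do not depend on $n$. The numbers $\omega_0$ and $2^J$ are bounded by powers of $\log\nu$, so $\max_{j\ge1}h_j\to0$. Since
\begin{equation}\label{qid}
q^{j-1}-q^j=2q^j/s,
\end{equation}
we have $\delta_{j-1}/h_j=2^{s+1}\omega_j\nu^{q^j/s}$. Round $j$ of Step~1 therefore makes at most $C\omega_j^s\nu^{q^j}h_j^{-2}=C\nu\omega_j^{-s}$ calls. Hence Steps~1 and~2 make $O(\nu/\omega)=o(N)$ calls, $N_1+\cdots+N_J\sim N$, and $n'\sim n$. The number of rounds is
\[
R+1+J\le\lambda_n+(s+1)\log_2\omega+3 .
\]
If $r_n-\lambda_n\to\infty$, this is eventually at most $r_n$ when $\omega$ grows slowly enough.

\section{Asymptotics}\label{asy}

Let the $P_\vt$ have jointly measurable densities $f_\vt$ with respect to a $\sigma$-finite measure. For $\vt_0\in\Theta$, write $P_0=P_{\vt_0}$ and $f_0=f_{\vt_0}$, and let $\|\cdot\|_2$ be the norm of $L^2(P_0)$, also for vector-valued functions. We call an interior point $\vt_0$ \emph{regular} if the following hold.
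\begin{enumerate}
\item[(R1)] There is a score $\ell$ with finite, nonsingular $I=P_0\ell\ell^\top$ such that
\[
\int\Big(\sqrt{f_\vt}-\sqrt{f_0}-\tfrac12(\vt-\vt_0)^\top\ell\sqrt{f_0}\Big)^2=o(|\vt-\vt_0|^2)\quad\text{as }\vt\to\vt_0 .
\]
\item[(R2)] $\inf\{\|(P_\vt-P_0)\Phi\|:|\vt-\vt_0|\ge\eps\}>0$ for each $\eps>0$.
\end{enumerate}
In statements about the test we also assume that $P_0$ is not concentrated on a finite set. This is automatic for densities with respect to surface measure.

On the sphere, (R2) says that weak convergence of $P_\vt$ to $P_0$ forces $\vt\to\vt_0$. So all points of the von Mises--Fisher, Bingham and Fisher--Bingham families are regular in minimal natural coordinates. The same holds for the angular central Gaussian family with normalized trace.

Let $g$ be bounded, with values in a Hilbert space. Write $f_\vt-f_0=2\sqrt{f_0}(\sqrt{f_\vt}-\sqrt{f_0})+(\sqrt{f_\vt}-\sqrt{f_0})^2$. With $t=|\vt-\vt_0|$, condition (R1) and the Cauchy--Schwarz and triangle inequalities give
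\begin{align}
\big\|(P_\vt-P_0)g-P_0(g\ell^\top)(\vt-\vt_0)\big\|&\le t\,\eps(t)\|g\|_2+Ct^2\|g\|_\infty,\label{lin}\\
\big(P_\vt\|g\|^2\big)^{1/2}&\le\|g\|_2+Ct\|g\|_\infty .\label{var}
\end{align}
Here $\eps(t)\downarrow0$ as $t\downarrow0$, and neither $\eps(\cdot)$ nor $C$ depends on $g$. The function $\eps(\cdot)$ is unknown and may decrease arbitrarily slowly, so no tuning constant can be matched to it. This is the reason for the doubling and pooling in Step~3.

Put
\[
\psi=I^{-1}\ell,\qquad D=P_0(\Phi\ell^\top),\qquad \Psi=\Phi-D\psi .
\]
Let $L^2_0$ be the space of centred functions in $L^2(P_0)$, and let $\Pi$ be the orthogonal projection onto the span of $\ell_1,\ldots,\ell_s$. Then
\begin{equation}\label{shift}
P_0(\Psi b)=P_0\big(\Phi\,(b-\Pi b)\big),\qquad b\in L_0^2,
\end{equation}
which vanishes if and only if $b=\Pi b$. In particular, $\Psi$ and $\psi$ are uncorrelated.

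\begin{lem}\label{search}
If $Q=P_0$ and $\vt_0$ is regular, then $|\vt_1-\vt_0|\le2\omega^{s+1}\nu^{-1/2}$ with probability tending to one.
\end{lem}

\proof The map $D$ is injective, since $Dh=0$ implies $h^\top\ell=0$ $P_0$-almost surely. By \eqref{lin}, (R2) and the boundedness of $\Theta$, there is $c>0$ such that
\[
c|\vt-\vt_0|\le\|(P_\vt-P_0)\Phi\|\le C|\vt-\vt_0|,\qquad\vt\in\Theta .
\]
Since $h_j\ge\omega\nu^{-1/2}$, the event $\|(\overline Q-P_0)\Phi\|\le\min_jh_j$ has probability tending to one. We work on this event and show inductively that $|\widetilde\vt_j-\vt_0|\le\delta_j$. For $j=0$ this holds for large $n$, because $\delta_0\to\infty$.

Suppose that it holds for $j-1$. The grid of round $j$ then contains a point within $h_j$ of $\vt_0$. Call the round good if, at each grid point $\vt$, the sample mean of $\Phi$ is within $(c/4)\max(|\vt-\vt_0|,\delta_j)$ of $P_\vt\Phi$. In a good round, the criterion is at most $(C+1)h_j+c\delta_j/4$ at the point just mentioned. It is at least $3c\delta_j/4-h_j$ at each point with $|\vt-\vt_0|>\delta_j$. As $\delta_j/h_j\ge\omega\to\infty$, the induction step follows.

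The mean of $k$ i.i.d.\ unit vectors in $\HH$ deviates from its expectation by more than $x$ with probability at most $2\exp(-kx^2/8)$; see \cite{Pi}. So round $j$ fails to be good with conditional probability at most
\[
\sum_{l\ge\omega_j}2(2l+3)^s\exp(-c^2l^2/128)\le C/\omega_j .
\]
These bounds sum to $O(1/\omega)$. Finally, $q^R\log\nu\le1$ gives $\delta_R\le2\omega^{s+1}\nu^{-1/2}$. \qed

\begin{lem}\label{score}
Let $\Gamma=(\psi,\Psi)$ and $\widehat\Gamma=(\widehat\psi,\widehat\Psi)$. Under the assumptions of Lemma~\ref{search}, $\widehat I\to I$ in probability, $\|\widehat\Gamma-\Gamma\|_2=o_\PP(1)$ and $\|\widehat\Gamma\|_\infty=O_\PP(\omega)$.
\end{lem}

\proof Give the cell $A\in{\cal A}_\omega$ the weight $p(A)=P_0(A)+\omega^{-2}$. For a function $g$ that is constant on cells, put $\|g\|_*^2=\sum_Ag(A)^2p(A)$. Then $\|g\|_2\le\|g\|_*$ and $\|g\|_\infty\le\omega\|g\|_*$.

The points used in Step~2 lie within $2\rho$ of $\vt_0$ with probability tending to one. The absolute sampling errors of the cell frequencies sum to $O_\PP(\sqrt{\omega/M})=O_\PP(\omega\rho^2)$. Hence \eqref{lin} yields, uniformly in such $g$,
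\begin{equation}\label{riesz}
|\Delta_ig-P_0(\ell_ig)|\le o_\PP(1)\|g\|_2+O_\PP(\omega\rho)\|g\|_\infty=o_\PP(1)\|g\|_* .
\end{equation}
In the inner product belonging to $\|\cdot\|_*$, the two functionals on the left are represented by
\[
\ell_i'(A)=\Delta_i(A)/p(A),\qquad \ell_i''(A)=P_0(\ell_i{\bf 1}_A)/p(A).
\]
So $\|\ell_i'-\ell_i''\|_*=o_\PP(1)$ and $\|\ell_i''\|_*\le\|\ell_i\|_2$. Moreover, $(\widehat P_0(A)+\omega^{-2})/p(A)=1+O_\PP(\omega^2\rho)$ uniformly in $A$. It follows that $\|\widehat\ell_i-\ell_i''\|_*=o_\PP(1)$ and $\|\widehat\ell_i\|_*=O_\PP(1)$.

The function $\ell_i''$ is the conditional expectation of $\ell_i$ given ${\cal A}_\omega$, multiplied by $P_0(A)/p(A)$. The conditional expectation tends to $\ell_i$ in $L^2(P_0)$ by martingale convergence. The factor lies in $[0,1]$ and has $P_0$-mean at least $1-1/\omega$. Thus $\|\widehat\ell-\ell\|_2=o_\PP(1)$ and $\|\widehat\ell\|_\infty=O_\PP(\omega)$. Applying \eqref{riesz} to the components of $\widehat\ell$ gives $\widehat I\to I$. Finally, $\widehat D\to D$ by \eqref{lin}, since the sampling error of $\Delta_i\Phi$ is $O_\PP(M^{-1/2}/\rho)=o_\PP(1)$. \qed

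Let $\xi\sim{\rm N}(0,I^{-1})$. Let $W$ be an independent centred Gaussian element of $\HH$ with the covariance operator of $\Psi$ under $P_0$, and let $c_\alpha$ be the $(1-\alpha)$-quantile of $\|W\|^2$. The next result needs no condition on $N/n$.

\begin{thm}\label{main}
\begin{enumerate}
\item[(a)] If $Q=P_0$ and $\vt_0$ is regular, then
\[
\big(\sqrt\nu(\widehat\vt_n-\vt_0),\,T_n\big)\verk\big(\xi,\|W\|^2\big).
\]
Moreover, $\widehat c_\alpha\to c_\alpha$ in probability, and the rejection probability tends to $\alpha$.
\item[(b)] If $\inf_\vt\|(Q-P_\vt)\Phi\|>0$, the rejection probability tends to one.
\end{enumerate}
\end{thm}

\proof (a) We have $P_0(\Gamma\ell^\top)h=(h,0)$ for $h\in\RR^s$. By \eqref{lin} and Lemma~\ref{score}, there are $\eps_n=o_\PP(1)$ such that
\begin{equation}\label{contr}
\big\|(P_\vt-P_0)\widehat\Gamma-(\vt-\vt_0,0)\big\|\le\eps_n|\vt-\vt_0|\quad\text{whenever }|\vt-\vt_0|\le\rho .
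\end{equation}
Let ${\cal F}$ be generated by the first $M$ observations and by Steps~1 and~2. Then $\widehat\Gamma$ is ${\cal F}$-measurable, and $Q_n$ is independent of ${\cal F}$. Put
\[
e_j=\vt_j-\vt_0,\qquad U=(Q_n-P_0)\widehat\psi,\qquad V_j=(\widetilde P_j-P_{\vt_j})\widehat\psi,
\]
with $V_j=0$ if the batch is not drawn. As long as $|e_j|\le\rho$, \eqref{contr} gives
\begin{equation}\label{rec}
|e_{j+1}-(U-V_j)|\le\eps_n|e_j| .
\end{equation}
We have $U=O_\PP(n^{-1/2})$. The conditional second moment of $V_j$ is at most $\|\widehat\psi\|_\infty^2/N_j$, so $\max_j|V_j|=o_\PP(\rho)$. By Lemma~\ref{search} and induction, the event that the procedure runs to the end with all $|e_j|\le\rho$ has probability tending to one. We may therefore multiply the sampling error of batch $j$ by the predictable indicator of $\{|e_j|\le\rho\}$, and we do so from now on.

By \eqref{var}, the conditional second moment of $V_j$ is then at most $K_n/N_j$, where $K_n=O_\PP(1)$ is ${\cal F}$-measurable. Since $\sum_j\sqrt{w_j}\le C$, we obtain $\sum_jw_j|V_j|=O_\PP(N^{-1/2})$. Put $S=\sum_{j=1}^Jw_j|e_j|$. From \eqref{rec} and $w_{j+1}=2w_j$,
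\[
S\le w_1|e_1|+|U|+2\sum_jw_j|V_j|+2\eps_nS .
\]
The choice of $J$ gives $w_1\le2\omega^{-(s+1)}$, so $S=O_\PP(\nu^{-1/2})$ by Lemma~\ref{search}. For bounded $g$ define
\[
G_ng=\sqrt\nu\Big\{(Q_n-P_0)g-\sum_jw_j(\widetilde P_j-P_{\vt_j})g\Big\}.
\]
Then \eqref{stat} and \eqref{contr} yield
\begin{equation}\label{exp}
\sqrt\nu\Big(\widehat\vt_n-\vt_0,\ (Q_n-\widetilde P)\widehat\Psi\Big)=G_n\widehat\Gamma+O_\PP(\eps_n\sqrt\nu S)=G_n\widehat\Gamma+o_\PP(1).
\end{equation}

Let $g$ be fixed and bounded, with finite-dimensional range. If the observations are listed first and the calls afterwards, $G_ng$ is a sum of martingale differences of size $O(\nu^{-1/2})$. Their conditional covariances sum to $(\nu/n+\nu/N){\rm Cov}_{P_0}(g)+o_\PP(1)$, and $\nu/n+\nu/N=1$. The martingale central limit theorem \cite[Corollary~3.1]{HH} gives $G_ng\verk{\rm N}(0,{\rm Cov}_{P_0}(g))$. Furthermore, by \eqref{var} and Lemma~\ref{score},
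\begin{equation}\label{approx}
\BE\big[\|G_n(\widehat\Gamma-g)\|^2\,\big|\,{\cal F}\big]\le\|\Gamma-g\|_2^2+o_\PP(1).
\end{equation}
Such $g$ approximate $\Gamma$ in $L^2(P_0)$. Hence $G_n\widehat\Gamma\verk(\xi,W)$ by \cite[Theorem~3.2]{Bill}, and the first assertion follows.

Replacing $\widehat\Psi$ by $\Psi$ changes $W^*$ by a term whose conditional second moment is at most $Q_n\|\widehat\Psi-\Psi\|^2=o_\PP(1)$. After the replacement, $W^*$ is conditionally Gaussian, and its covariance operator tends to that of $W$ in trace norm by the law of large numbers. So the conditional law of $W^*$ tends weakly to that of $W$, in probability. As $L^2_0$ has infinite dimension, \eqref{shift} shows that $W\neq0$. The distribution function of $\|W\|^2$ is thus continuous and strictly increasing on $[0,\infty)$, whence $\widehat c_\alpha\to c_\alpha$. The second rejection criterion is asymptotically inactive, since $\|(Q_n-\widehat P_0)\Phi\|=o_\PP(\rho)$ by Lemma~\ref{search}.

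(b) Unless the procedure stops and rejects, $\|(Q_n-\widehat P_0)\Phi\|\ge\|(Q-P_{\vt_1})\Phi\|-o_\PP(1)$. This exceeds $\rho$ with probability tending to one. \qed

\section{Optimality}\label{opt}

In this section $\vt_0$ is regular, and
\begin{equation}\label{tau}
\frac{N}{n+N}\to\tau\in(0,1),
\end{equation}
so that $\nu/n\to\tau$ and $\nu/N\to1-\tau$. (If $N/n\to\infty$, then $\nu\sim n$, and the classical bounds apply.)

A procedure might contain a correct guess of one particular family. As with superefficiency, a meaningful bound must therefore refer to a shrinking neighborhood, here of the simulator as well as of the parameter. Fix a smooth $\chi:\RR^s\to[0,1]$ with $\chi(x)=1$ for $|x|\le1/2$ and $\chi(x)=0$ for $|x|\ge1$, and put $\chi_n(\vt)=\chi(\nu^{1/8}(\vt-\vt_0))$. For $a\in L_0^2$, let $a_n$ be a fixed version of $a$ truncated at $\pm\nu^{1/16}$. For large $n$, define probability measures $P^a_\vt$ by
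\[
\frac{{\rm d}P_\vt^a}{{\rm d}P_\vt}=1+\nu^{-1/2}\chi_n(\vt)(a_n-P_\vt a_n).
\]
For $a,b\in L_0^2$ and $h\in\RR^s$, let $\PP_{a,b,h}$ denote the situation in which calls are answered by the family $(P_\vt^a)$ and the data have law $P^{a+b}_{\vt_0+h/\sqrt\nu}$. For $b=0$, the hypothesis $H_0$ is true for the simulated family, with parameter $\vt_0+h/\sqrt\nu$. In general, $b$ is the direction of a local departure from that family.

For $g\in L_0^2$, let ${\cal N}(g,\sigma^2)$ be the law of the Gaussian process $(Z(f))_{f\in L_0^2}$ with mean $P_0(fg)$ and covariance $\sigma^2P_0(ff')$. These laws are equivalent for fixed $\sigma^2$. The family
\[
{\cal E}=\{{\cal N}(g,1):g\in L_0^2\}
\]
is the usual limit experiment for $\nu$ observations with density approximately $(1+g/\sqrt\nu)f_0$, when the model is known. In it, $H_0$ becomes $g=\Pi g$.

\begin{lem}\label{lan}
For any sequence of procedures, the observations can be enlarged so that the experiments $(\PP_{a,b,h})$ converge to the experiment of observing independent
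\[
Z_1\sim{\cal N}(a+g,\tau),\qquad Z_2\sim{\cal N}(a,1-\tau),\qquad\text{where } g=b+h^\top\ell .
\]
\end{lem}

\proof We pad the information to its maximal value, a device also used in \cite{Ar}. We may assume that exactly $N$ calls are made. Let call $i$ be made at $\theta_i$ and return $Y_i$. After it, draw a variable $Y_i'$, unseen by the procedure, from the $P_0$-density
\[
1+\nu^{-1/2}\big(1-\chi_n(\theta_i)^2\big)^{1/2}(a_n-P_0a_n).
\]
Relative to $\PP_{0,0,0}$, the pair $(Y_i,Y_i')$ contributes a factor $(1+d_i(a))(1+d_i'(a))$ to the likelihood ratio, where $d_i(a)$ and $d_i'(a)$ are martingale differences bounded by $2\nu^{-7/16}$. The rule for choosing $\theta_i$ cancels from the ratio.

By (R1) and the truncation, $a_n\sqrt{f_\vt}\to a\sqrt{f_0}$ in $L^2$, uniformly for $|\vt-\vt_0|\le\nu^{-1/8}$. So the conditional expectation of $d_i(a)d_i(a')+d_i'(a)d_i'(a')$ equals $(P_0(aa')+o(1))/\nu$, uniformly in $\theta_i\in\Theta$. By a Taylor expansion, the calls contribute
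\[
L_n(a)-\frac{\|a\|_2^2}{2(1-\tau)}+o_\PP(1),\qquad L_n(a)=\sum_{i=1}^N\big(d_i(a)+d_i'(a)\big),
\]
to the log-likelihood ratio. For the same reason, the density $f^{(n)}$ of an observation satisfies $\sqrt\nu(\sqrt{f^{(n)}}-\sqrt{f_0})\to\frac12(a+g)\sqrt{f_0}$ in $L^2$. By \cite[Lemma~3.10.11]{VW}, the data contribute
\[
\nu^{-1/2}\sum_{i=1}^n(a+g)(X_i)-\frac{\|a+g\|_2^2}{2\tau}+o_\PP(1).
\]
Apply the martingale central limit theorem jointly to finitely many parameters. The two linear terms converge to independent centred Gaussian processes, with covariances given by the inner product divided by $1-\tau$ and by $\tau$. We thus obtain the log-likelihood ratios of the stated experiment. \qed

\begin{cor}\label{local}
Under $\PP_{a,b,h}$, the procedure of Section~\ref{proc} satisfies
$\sqrt\nu(\widehat\vt_n-\vt_0)-h\verk\xi+P_0(\psi b)$, and its rejection probability tends to
\[
\pi(b)=\PP\big(\|W+P_0(\Psi b)\|^2>c_\alpha\big).
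\]
\end{cor}

\proof With probability tending to one, $\chi_n=1$ at all points used in Step~3. Let $v$ be fixed and bounded, with finite-dimensional range. The conditional covariances of $G_nv$ with the linear terms of the preceding proof sum to
\[
P_0\big(v(a+b+h^\top\ell)\big)-P_0(va)+o_\PP(1),
\]
so $a$ cancels. Now use \eqref{exp}, \eqref{approx} and Le Cam's third lemma. The convergence of $\widehat c_\alpha$ and the inactivity of the second criterion carry over by contiguity. \qed

By \eqref{lin}, $\pi$ is also the limiting power of the ideal test. That test has $\nu$ observations, compares their empirical characteristic function with the exact one at an efficient estimator, and knows $c_\alpha$. Since noncentral $\chi^2$-laws are strictly stochastically increasing in the noncentrality, \eqref{shift} shows that $\pi(b)>\alpha$ whenever $b\ne\Pi b$.

For an arbitrary sequence of tests $\phi_n$, put
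\[
\underline\pi(b,h)=\inf_a\liminf_n\BE_{a,b,h}\phi_n,\qquad
\overline\pi(b,h)=\sup_a\limsup_n\BE_{a,b,h}\phi_n .
\]

\begin{thm}\label{bound}
Consider arbitrary procedures with at most $N$ calls and any number of rounds.
\begin{enumerate}
\item[(a)] For each sequence of tests there is a test $\phi$ in ${\cal E}$ such that
\[
\underline\pi(b,h)\le\BE_{b+h^\top\ell}\,\phi\le\overline\pi(b,h)\qquad\text{for all }b\in L_0^2,\ h\in\RR^s .
\]
\item[(b)] If $\overline\pi(0,0)\le\alpha$ and $\underline\pi(b,0)\ge\pi(b)$ for all $b$, then $\underline\pi(b,0)=\pi(b)$ for all $b$.
\item[(c)] Let $L\ge0$ be a loss function with closed, convex, symmetric sublevel sets. Each sequence of estimators $\vt_n^*$ satisfies
\[
\sup_F\liminf_n\max_{(a,h)\in F}\BE_{a,0,h}\,L\big(\sqrt\nu(\vt_n^*-\vt_0)-h\big)\ge\BE L(\xi),
\]
where $F$ ranges over the finite subsets of $L_0^2\times\RR^s$.
\end{enumerate}
\end{thm}

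\proof (a) Let ${\cal T}$ be the set of tests $\phi(Z_1,Z_2)$ whose power at $(a,b,h)$ lies in $[\underline\pi(b,h),\overline\pi(b,h)]$ for all $a,b,h$. For finitely many triples, the powers of $\phi_n$ converge along a subsequence. By Lemma~\ref{lan} and the asymptotic representation theorem \cite[Theorem~15.1]{V}, the limits are the powers of a test based on $(Z_1,Z_2)$. The set of all tests is weak$^*$ compact in $L^\infty$, and each constraint is weak$^*$ closed. So ${\cal T}$ is nonempty, convex and weak$^*$ compact.

Shifting $Z_1$ and $Z_2$ by a common element of $L_0^2$ defines a commuting family of weak$^*$ continuous affine maps of ${\cal T}$ into itself. By the Markov--Kakutani theorem, they have a common fixed point $\phi$. Its power does not depend on $a$. The processes
\[
Z=Z_1-Z_2,\qquad Z'=(1-\tau)Z_1+\tau Z_2
\]
are independent and determine $(Z_1,Z_2)$. Here $Z\sim{\cal N}(g,1)$, and $Z'$ has mean $a+(1-\tau)g$. Evaluating the power at $a=-(1-\tau)g$, we may take $Z'$ to be centred, whatever $g$ is. Integrating out this centred $Z'$ gives the required test of $Z$.

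(b) We use Birnbaum's argument \cite{Bir}. The function $\pi$ is the power of $\phi_0={\bf 1}\{\|Z(\Psi-P_0\Psi)\|^2>c_\alpha\}$ in ${\cal E}$, where $Z$ acts on the coordinates in an orthonormal basis of $\HH$. The test $\phi$ from (a) satisfies $\BE_b\phi\ge\BE_b\phi_0$ for all $b$, and $\BE_0\phi\le\alpha$. For a unit vector $u\in\HH$, put $f=\langle\Psi-P_0\Psi,u\rangle$. Taking $b=tf$ gives
\[
\BE_0\big[(\phi-\phi_0)\exp\{t(Z(f)-\sqrt{c_\alpha})\}\big]\ge0,\qquad t>0 .
\]
On the half-space $\{Z(f)>\sqrt{c_\alpha}\}$ we have $\phi_0=1$, and its complement contributes at most one. Letting $t\to\infty$ shows that $\phi=1$ almost surely on the half-space. Countably many such half-spaces cover $\{\phi_0=1\}$, so $\phi\ge\phi_0$. Comparing sizes gives $\phi=\phi_0$, and hence $\underline\pi(b,0)\le\pi(b)$.

(c) Restrict $a$ to the form $u^\top\ell$ with $u\in\RR^s$. The limit experiment then amounts to independent observations from ${\rm N}(u+h,\tau I^{-1})$ and ${\rm N}(u,(1-\tau)I^{-1})$. The efficient estimator of $h$ is their difference, which has covariance $I^{-1}$. The claim is the local asymptotic minimax theorem \cite[Theorem~3.11.5]{VW} for this Gaussian shift. \qed

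Thus any level and power that can be guaranteed with a simulator are available in the limit experiment for $\nu$ observations and a known model. The local power of our test cannot be improved in one direction without a loss in another. By Corollary~\ref{local}, our estimator attains the bound in (c) for bounded continuous losses.

\begin{rem}\rm
The statistic of \cite{EHM}, with $m=N$ and an efficient estimator, compares the two samples through $\Phi=\Psi+D\psi$. Fitting removes the component $D\psi$ from the data but not from the artificial sample. By \eqref{lin}, its limit under $\PP_{0,b,0}$ is therefore $\|W+\sqrt{1-\tau}\,D\xi+P_0(\Psi b)\|^2$. The statistic \eqref{stat} is free of the extra noise $D\xi$. It also dispenses with the likelihood and with the $B(n+m)$ further calls.
\end{rem}

\section{Rounds of simulation}\label{rds}

In this section ${\cal X}={\cal S}^{d-1}$ with $d\ge2$, and $\Theta=[-1,1]^s$. Let $p=(p_1,\ldots,p_{s+1})$ consist of orthogonal nonconstant spherical harmonics, with a common norm $c_0$ under the uniform law. For $\eta\in\RR^{s+1}$ with $|\eta|\le3$, let $F_\eta$ have density $1+\eta^\top p$ with respect to that law. We take $c_0$ so small that these densities lie in $[1/2,3/2]$ and that
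\begin{equation}\label{kl}
{\rm KL}(F_\eta,F_{\eta'})\le2(s+1)c_0^2|\eta-\eta'|^2\le|\eta-\eta'|^2 .
\end{equation}
The first inequality is the $\chi^2$-bound for the Kullback--Leibler divergence. A map $\eta(\cdot)$ on $\Theta$ defines the family $P_\vt=F_{\eta(\vt)}$.

We hide the true parameter in nested cubes, so that each round can uncover only one of them. Let $h_j,\delta_j>0$, $0\le j\le r$, now be any numbers with
\begin{equation}\label{nest}
\delta_j\le h_j/4\quad(0\le j\le r),\qquad h_j\le\delta_{j-1}\quad(1\le j\le r).
\end{equation}
Suppose that $\eta^0(\vt)=(\vt-z_0,y)$ on the open cube $B_0\subset\Theta$ with centre $z_0$ and radius $h_0$. Let $v_0,\ldots,v_{r-1}$ be independent, with $v_{j-1}$ uniform on $2h_j\mathbb{Z}^s\cap[-\delta_{j-1},\delta_{j-1}]^s$. Put
\[
z_j=z_{j-1}+v_{j-1},\qquad \chi^j(\vt)=\chi\Big(\frac{\vt-z_j}{h_j}\Big),\qquad \eta^j=\eta^{j-1}-(v_{j-1},0)\chi^{j-1},
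\]
and let $B_j$ be the open cube with centre $z_j$ and radius $h_j$. By \eqref{nest}, $\chi^{j-1}=1$ on $B_j$. Hence $\eta^j(\vt)=(\vt-z_j,y)$ on $B_j$.

\begin{lem}\label{hide}
Let $\eta$ be a map that depends on $v_0,\ldots,v_{r-1}$ and on further independent random variables. Suppose that $\eta=\eta^r$ outside $B_r$ and $|\eta-\eta^r|\le2\delta_r$. Let the data have a fixed law, and run a procedure with $r$ rounds in two ways: with all calls answered by $\eta$ (the true experiment), and with the calls of round $j$ answered by $\eta^j$ (the reference experiment). Then the joint laws of these random variables and the output differ in total variation by at most $\sqrt{K}$, where
\[
K=4N\sum_{j=1}^r\delta_j^2\Big(\frac{2h_j}{\delta_{j-1}}\Big)^s .
\]
\end{lem}

\proof Since $\delta_{j+1}\le\delta_j/4$, the difference $\eta-\eta^j$ is bounded by $2\delta_j$, and it vanishes outside $B_j$. In the reference experiment, the answers before round $j$ involve only $v_0,\ldots,v_{j-2}$. So $v_{j-1}$ is independent of $z_{j-1}$ and the points queried in round $j$. It takes at least $(\delta_{j-1}/(2h_j))^s$ values, and these give disjoint cubes $B_j$. The expected number of calls of round $j$ in $B_j$ is therefore at most $N(2h_j/\delta_{j-1})^s$. By \eqref{kl} and the chain rule, ${\rm KL}(\text{reference},\text{true})\le K$. Pinsker's inequality completes the proof. \qed

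Let ${\cal C}$ be the class of families $F_{\eta(\vt)}$ for which $\eta$ is continuously differentiable and $\eta(\vt)-(\vt,0)$ has Lipschitz constant at most $1/2$. Every interior point of such a family is regular.

\begin{thm}\label{rounds}
Suppose that $N=O(n)$, and let $\lambda_n$ be as in \eqref{nu}.
\begin{enumerate}
\item[(a)] If $r_n-\lambda_n\to+\infty$, there is a procedure with $r_n$ rounds that has the properties in Theorem~\ref{main} and, under \eqref{tau}, those in Corollary~\ref{local}, for every family.
\item[(b)] If $\liminf(r_n-\lambda_n)=-\infty$, then for each sequence of estimators $\vt_n^*$ with $r_n$ rounds there are a family in ${\cal C}$ and an interior point $\vt_0$ at which $\sqrt\nu(\vt_n^*-\vt_0)$ is not tight.
\item[(c)] Under the condition of (b), let $\phi_n$ be tests with $r_n$ rounds that have asymptotic level at most $\alpha$ at each interior point of each family in ${\cal C}$. For each $c>0$ there are such a family, an interior point and a bounded $b\in L_0^2$ with
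\[
\|b-\Pi b\|_2\ge c\qquad\text{and}\qquad\liminf_n\BE_{0,b,0}\,\phi_n\le\alpha .
\]
\end{enumerate}
\end{thm}

\proof Part (a) follows from the count at the end of Section~\ref{proc}. For (b) and (c), note that $N/\nu$ is bounded and that $q^{r_n}\log\nu=q^{r_n-\lambda_n}\to\infty$ along a subsequence. We build one random family in stages $k=1,2,\ldots$, where stage $k$ defeats a sample size $n_k$ from this subsequence. Fix $\kappa_k\downarrow0$, with $\kappa_1\le1/4$ small.

Stage $k$ starts from a map $\eta^0$ that equals $(\vt-z_0,y)$ on a cube of nonrandom radius $h_0$. For $k=1$ we take $\eta^0(\vt)=(\vt,0)$, $z_0=0$ and $h_0=1/2$. Write $\kappa=\kappa_k$ and $r=r_n$, choose $t\in(0,1]$ with $6t^2(4/\kappa)^s\le k^{-2}$, and put
\[
\delta_0=\kappa h_0,\quad x=\sqrt N\delta_0,\qquad
\delta_j=t\,2^{j-r}x^{q^j}N^{-1/2},\quad h_j=\delta_j/\kappa\quad(1\le j\le r).
\]
By \eqref{qid}, $h_j/\delta_{j-1}\le(2/\kappa)x^{-2q^j/s}$, and therefore
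\[
K\le4t^2(4/\kappa)^s\sum_{j=1}^r4^{j-r}\le k^{-2}.
\]
Along the subsequence, $x^{q^r}\to\infty$. So we can choose $n=n_k>n_{k-1}$ such that \eqref{nest} holds and $\sqrt\nu\delta_r\ge\max(k,c/c_0)$. Put $y_k=c/(c_0\sqrt\nu)$, which is at most $\delta_r$. Draw $v_0,\ldots,v_{r-1}$ and two independent fair signs $\sigma_k,\sigma_k'$, and end the stage with the map
\[
\eta^r+(-\sigma_k\delta_ru_1,\ \sigma_k'y_k)\chi^r .
\]
On the cube with centre $z=z_r+\sigma_k\delta_ru_1$ and radius $\delta_r/2$, this map equals $(\vt-z,\,y+\sigma_k'y_k)$. The next stage starts from that cube.

Each bump is supported where its predecessor is constant. So at any point at most one bump has a nonzero derivative, and in stage $k$ this derivative is bounded by $C\kappa_k$. The bounds $\delta_j$ on the heights decrease by a factor of at least four from each bump to the next. The maps therefore converge in $C^1$ to a limit $\eta$, which defines a family in ${\cal C}$ if $\kappa_1$ is small enough. The cubes shrink to an interior point $\vt_0$, and
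\[
\eta(\vt_0)=(0,y^*),\qquad y^*=\sum_k\sigma_k'y_k .
\]
At stage $k$, Lemma~\ref{hide} applies to $\eta$, conditionally on the earlier stages and on the whole sequence $(\sigma_l')$. Under this conditioning the law $F_{(0,y^*)}$ of the data is fixed.

(b) In the reference experiment of stage $k$, the pair $(\vt^*_{n_k},z_r)$ is independent of $\sigma_k$. The first coordinate of $\vt_0-z_r$ has sign $\sigma_k$ and modulus at least $\delta_r/2$. Averaged over the random family, the event $\sqrt\nu|\vt^*_{n_k}-\vt_0|\ge k/2$ thus has probability at least $1/2-1/k$ in the true experiment. By the reverse Fatou lemma, its probability has upper limit at least $1/2$ for some realization of the family.

(c) Given the family, let $A_k$ and $A_k'$ be the rejection probabilities of $\phi_{n_k}$ for data from $F_{(0,y^*)}$ and from $F_{(0,y^*-2\sigma_k'y_k)}$, respectively. In the reference experiment of stage $k$, the sign $\sigma_k'$ enters only through the law of the data, and reversing it interchanges these two laws. Two applications of Lemma~\ref{hide} give $|\BE A_k-\BE A_k'|\le2/k$. By assumption, $\limsup_kA_k\le\alpha$ for each realization. Fatou's lemma yields
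\[
\BE\liminf_kA_k'\le\limsup_k\BE A_k\le\alpha ,
\]
so $\liminf_kA_k'\le\alpha$ for some realization. Pass to a subsequence that attains this lower limit and on which $\sigma_k'$ equals a constant $\sigma'$. The alternative then has $P_0$-density $1+b/\sqrt\nu$, where $b=-2\sigma'c\,p_{s+1}/(c_0f_0)$ and $f_0=1+y^*p_{s+1}$. All bumps have derivative zero at $\vt_0$, so the scores are $p_i/f_0$, $i\le s$. Orthogonality and $f_0\le3/2$ give $\|b-\Pi b\|_2^2\ge\frac23(2c)^2\ge c^2$. \qed

\section{Smooth families}\label{smooth}

Additional smoothness in the parameter reduces the number of rounds. We keep ${\cal X}$ and $\Theta$ as in Section~\ref{rds}. For $\beta\ge1$, let ${\cal P}(\beta,L)$ consist of the families with the following two properties. The map $\vt\mapsto f_\vt\in L^1$ has $\lceil\beta\rceil-1$ derivatives bounded by $L$, the last being H\"older continuous with exponent $\beta+1-\lceil\beta\rceil$ and constant $L$. Furthermore, $\|(P_\vt-P_{\vt'})\Phi\|\ge|\vt-\vt'|/L$ for all $\vt,\vt'$. Define
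\[
\gamma_0=0,\qquad\gamma_j=\min\Big\{\frac12,\ \frac{\beta(1+s\gamma_{j-1})}{2\beta+s}\Big\}.
\]
We say that estimation is possible at rate $\eps_n$ if some estimator has error at most $\eps_n$ with probability tending to one. Testing is possible at rate $\eps_n$ if some test of $H_0$ against $\inf_\vt\|(Q-P_\vt)\Phi\|\ge\eps_n$ has both error probabilities tending to zero. In each case the convergence must be uniform over ${\cal P}(\beta,L)$ and over the law of the data.

\begin{thm}\label{holder}
Let $N=n$, let $r$ be fixed, and let $L$ be sufficiently large. For each $\eps>0$, estimation and testing with $r$ rounds are both possible at rate $n^{-\gamma_r+\eps}$, and neither is possible at rate $n^{-\gamma_r-\eps}$.
\end{thm}

\proof For the upper bound, put $\delta_j=n^{-\gamma_j}\log n$. In round $j$, partition $\Theta$ into equal cubes with side of order $n^{-\gamma_j/\beta}$, and keep those that come within $\delta_{j-1}$ of the current estimate. In each of them, make $\lceil n^{2\gamma_j}\rceil$ calls at each node of a regular tensor grid with $\lceil\beta\rceil^s$ nodes. Since $2\gamma_j\le1$ and $(2+s/\beta)\gamma_j-s\gamma_{j-1}\le1$, this takes $O(n\log^sn)$ calls.

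Interpolate the sample means of $\Phi$ on each cube by a tensor polynomial. By Taylor's theorem and the inequality of \cite{Pi}, the interpolant is within $Cn^{-\gamma_j}\sqrt{\log n}$ of $P_\vt\Phi$ on all kept cubes, with probability tending to one uniformly. Let the new estimate minimize, over these cubes, the distance between the interpolant and the mean of $\Phi$ over the data. Under $H_0$, induction shows that the error of this estimate and the minimal distance are both at most $\delta_j$ for large $n$. If $\inf_\vt\|(Q-P_\vt)\Phi\|\ge2\delta_r$, the last minimal distance exceeds $\delta_r$ with probability tending to one, which gives the test. To respect the budget, run the scheme with $n/\log^{s+1}n$ in place of $n$.

For the lower bound, the case $\gamma_r=1/2$ is the usual two-point bound in a known family. Let $\gamma_r<1/2$. Then $\gamma_j<1/2$ and $\gamma_j/\beta>\gamma_{j-1}$ for $1\le j\le r$. Use Lemma~\ref{hide} with data from $F_0$, $z_0=0$, $h_0=1$, and
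\[
h_j=n^{-\gamma_j/\beta}(\log n)^{-s^j}\quad(j\ge1),\qquad\delta_j=\kappa h_j^\beta\quad(j\ge0),
\]
where $\kappa$ is a small constant. Condition \eqref{nest} holds for large $n$. In each term of $K$ the powers of $n$ cancel and the power of $\log n$ is negative, so $K\to0$. Each bump has H\"older norm at most $C\kappa$, so the families below belong to ${\cal P}(\beta,L)$.

For estimation, take $y=0$. The maps $\eta^r\pm(\delta_ru_1,0)\chi^r$ have true parameters $2\delta_r$ apart and share the same reference experiment. For testing, take $y=\delta_r$. The map $\eta^r-(0,\delta_r)\chi^r$ satisfies $H_0$, whereas the family of $\eta^r$ stays at distance at least $\delta_r/C$ from $F_0$. Again the reference experiments coincide. As $\delta_r=n^{-\gamma_r-o(1)}$, the assertion follows. \qed

A single round corresponds to the fixed bank of simulations used in amortized inference \cite{CBL}. It yields only the exponent $\gamma_1=\beta/(2\beta+s)<1/2$. By contrast, $\gamma_2=1/2$ if and only if $2\beta(\beta-1)\ge s$. With enough smoothness, a second round even gives the optimal constant.

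\begin{cor}\label{two}
Let $\beta\ge2$ and $\beta>s/2$. There is a procedure with two rounds for which Theorem~\ref{main} and Corollary~\ref{local} hold for every family in $\bigcup_L{\cal P}(\beta,L)$.
\end{cor}

\proof Replace Step~1 by the one-round estimator of Theorem~\ref{holder}, based on $M$ observations and $M$ calls; it does not use $L$. Take $J=1$. The calls of Steps~2 and~3 then depend only on $\vt_1$ and form a single round. Since $\gamma_1>1/4$, the error $e=\vt_1-\vt_0$ is $O_\PP(\nu^{-1/4-\eps})$ for some $\eps>0$. So Lemma~\ref{score} remains valid. The derivative of $\vt\mapsto f_\vt$ is Lipschitz in $L^1$. Together with the sampling errors found in the proof of that lemma, this gives
\[
(P_{\vt_1}-P_0)\widehat\Gamma=\sum_{i=1}^s(u_i^\top e)\,\Delta_i\widehat\Gamma+O_\PP(\omega^2\rho|e|).
\]
By construction $\Delta_i\widehat\Gamma=(u_i,0)$, and the remainder is $o_\PP(\nu^{-1/2})$. Hence \eqref{exp} holds, and the remaining arguments are unchanged. \qed

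\section{Discussion}\label{disc}

In a regular family, replacing the likelihood by $N$ calls of a simulator multiplies the effective sample size by $N/(n+N)$, and to first order it has no other cost. This holds for estimation and for goodness-of-fit testing with a composite hypothesis, and one procedure serves all families.

The results are asymptotic, with $s$ fixed, and Theorem~\ref{main} is pointwise in the family. The grid search and the histogram score were chosen for their generality, and we make no claim about their performance in small samples. The proof uses them only through Lemmas~\ref{search} and~\ref{score}, so any cheaper devices with the same properties may be substituted. The lower bounds concern simulators that return fresh draws, and Theorem~\ref{bound} does not cover $N=o(n)$. Singular points, such as the uniform law within the Kent family, are not treated. It also remains open what is attainable when $r_n-\lambda_n$ stays bounded.

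\end{document}
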